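# Ridge and Lasso Regression with Limited Observation: Smaller and Optimal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression in dimension $d$ when only $k$ attributes of each training example may be read. Hazan and Koren (2012) reach excess risk $\varepsilon$ with $O(d/k\varepsilon^2)$ examples for Ridge regression and $O(d\log d/k\varepsilon^2)$ for Lasso regression. We improve both bounds.

Their Ridge bound is optimal for learners whose output obeys the norm constraint. We show that a sparse linear regressor, allowed to leave the ball, competes with the same benchmark after only $O(d/k\varepsilon+1/k\varepsilon^3+1/\varepsilon^2)$ examples. In high dimension this saves a factor of $1/\varepsilon$. For Lasso we keep the constraint and use $O((d/k+\log(2+d\varepsilon))/\varepsilon^2)$ examples. Matching lower bounds determine both sample complexities up to constants, whenever $\varepsilon\ge1/d$ or $k$ is at most a small constant fraction of $d$.

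## 1. Introduction

When every measurement has a price, a learner may be able to afford only a few attributes of each training example. Hazan and Koren (2012) showed that for Ridge and Lasso regression, reading $k$ attributes out of $d$ multiplies the standard sample size bounds by $O(d/k)$. They also gave a matching lower bound for Ridge regression. For Lasso they left open a gap of $1/\varepsilon$, besides a logarithm, and they asked for guarantees that hold with high probability.

We ask whether the factor $d/k$ has to multiply the whole full-information sample size. For both problems it does not. Table 1 gives the number of examples needed for excess risk $\varepsilon$ at constant confidence.

| Regression | New bound | Hazan and Koren (2012) |
|:-:|:-:|:-:|
| Ridge | $\Theta\left(\frac d{k\varepsilon}+\frac{\min\{d,1/\varepsilon\}}{k\varepsilon^2}+\frac1{\varepsilon^2}\right)$ | $O\left(\frac d{k\varepsilon^2}\right)$ |
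| Lasso | $\Theta\left(\frac d{k\varepsilon^2}+\frac{\log(2+d\varepsilon)}{\varepsilon^2}\right)$ | $O\left(\frac{d\log d}{k\varepsilon^2}\right)$ |

*Table 1. The upper bounds hold for all $2\le k\le d$. The lower bounds hold in the range of Theorem 2.1.*

For example, if $\varepsilon\ge1/\sqrt d$ and $k=2$, our Ridge algorithm reads $O(d/\varepsilon)$ attributes in total. In this regime Hazan and Koren prove that $\Omega(d/\varepsilon^2)$ are necessary if the output must satisfy the norm constraint. Our distributional assumptions and benchmark are the same as theirs, and our predictor is still linear. We give up the bound on its norm, as any such improvement must.

### 1.1. Related work

The model originates with Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2010) introduced it for regression and proved an $\Omega(d/k\varepsilon)$ lower bound for Lasso. The closest work to ours is that of Hazan and Koren (2012), whose residual estimators, inspired by Clarkson et al. (2010), we reuse. Kukliansky and Shamir (2015) sample attributes according to their second moments. Their bounds are better when these moments are uneven, and equal those of Hazan and Koren in the worst case. Bullins et al. (2016) showed that arbitrary accuracy is impossible with $k=1$. Work on sparse regression with limited observation (Foster et al., 2016; Murata and Suzuki, 2018) concerns a different benchmark.

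Our Ridge algorithm starts from an idea of column sampling (Frieze et al., 2004; Paul and Drineas, 2016) and random features (Rahimi and Recht, 2008; Bach, 2017): about $1/\varepsilon$ sampled features approximate a predictor to squared error $\varepsilon$. In our setting the sampling probabilities are unknown and the rescaled features are heavy-tailed. Moreover, this approximation alone only gives excess risk $\sqrt\varepsilon$.

Our Lasso algorithm is related to prediction with limited advice (Seldin et al., 2013). Removing a logarithm by changing the regularizer goes back to Audibert and Bubeck (2009), and Bubeck et al. (2018) combined entropy with a log-barrier. The full-information terms in Table 1 are known rates (Tsybakov, 2003; Lecué, 2013; Shamir, 2015).

## 2. Setting and Result Statement

### 2.1. Linear regression

Examples $(x,y)\in\mathbb R^d\times[-1,1]$ are drawn independently from an unknown distribution. Let
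$$L(w)=\tfrac12\mathbf E(w^\top x-y)^2,\qquad L^\star=\min_{\|w\|_p\le1}L(w),$$
and let $w^\star$ attain the minimum.

- In **Ridge regression**, $p=2$ and $\|x\|_2\le1$.
- In **Lasso regression**, $p=1$ and $\|x\|_\infty\le1$.

If the labels and the benchmark norm are bounded by $B$ instead of $1$, all errors scale by $B^2$. We write $\|\cdot\|$ for the Euclidean norm, $\Sigma=\mathbf Exx^\top$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. The letters $c,C$ denote positive absolute constants.

In the **limited attribute observation (LAO)** setting, the learner sees the labels and adaptively reads at most $k$ attributes of each example in total, where $2\le k\le d$. It is *one-pass* if it never returns to an earlier example. Let $m_p(d,k,\varepsilon)$ be the least sample size with which some learner, for every distribution, outputs $\hat w\in\mathbb R^d$ satisfying $L(\hat w)\le L^\star+\varepsilon$ with probability at least $0.99$.

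### 2.2. Limitations on LAO regression

The following bounds place no restriction on the norm of the output or on the order of the reads. They are proved in Section 4.

**Theorem 2.1.** *There is $c>0$ such that, if $\varepsilon\le c$ and either $\varepsilon\ge1/d$ or $k\le cd$, then*
$$m_2=\Omega\left(\frac d{k\varepsilon}+\frac{\min\{d,1/\varepsilon\}}{k\varepsilon^2}+\frac1{\varepsilon^2}\right),\qquad m_1=\Omega\left(\frac d{k\varepsilon^2}+\frac{\log(2+d\varepsilon)}{\varepsilon^2}\right).$$

### 2.3. Our algorithmic results

For Ridge regression, Theorem 3.1 gives a one-pass algorithm whose sample size at constant confidence is of order
$$m_0:=\frac d{k\varepsilon}+\frac1{k\varepsilon^3}+\frac1{\varepsilon^2}.$$
This matches Theorem 2.1 for $\varepsilon\ge1/d$. For smaller $\varepsilon$, the matching upper bound is the $O(d/k\varepsilon^2)$ of Hazan and Koren (2012, Theorem 3.1).

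For Lasso, Theorem 3.5 gives a one-pass algorithm with expected excess risk $O(\sqrt{(d/k+\log d)/m})$. Theorem 3.6 attains the bound in Table 1 by revisiting examples within the same budget. Both outputs lie in the unit ball, so Markov's inequality converts these into bounds on $m_1$.

## 3. Algorithms for LAO least-squares regression

### 3.1. Ridge regression

Let $D_i=\mathbf Ex_i^2$, so that $\sum_iD_i\le1$. The procedure Fit samples a short list of coordinates at rates that grow with $D_i$, rescales them, and runs stochastic gradient descent on the list.

One call is not enough. An attribute equal to $10\varepsilon y$ matters at accuracy $\varepsilon$, yet its second moment is too small for it to be sampled. We therefore use a first call to estimate the gradient near the optimum. A second call also favors coordinates on which this gradient is large.

Let $A\ge1$ be a large absolute constant, and put
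$$\mu=\frac\varepsilon A,\quad \alpha=\frac\varepsilon{A^2},\quad s=k+\frac1\alpha,\quad Z=1+\frac ds,\quad \eta=\frac{k}{A(d+s/\mu)},\quad T=\Big\lceil\frac1{\eta\alpha}\Big\rceil.$$
Every step below uses new examples.

> **Procedure 1: Fit($\nu$).** The input is a probability vector with all $\nu_i\ge1/2d$.
>
> 1. Split $[d]$ into $\lceil d/k\rceil$ blocks of size at most $k$. Take a Poisson number of examples, with mean $\lceil d/k\rceil/\alpha$. In each, read a uniformly random block and emit at most one of its indices, choosing $i$ with probability $x_i^2$. Independently emit each $i\in[d]$ another $\mathrm{Poisson}(s\nu_i)$ times. Let $i_1,\dots,i_M$ be the resulting list and $N_i$ the multiplicity of $i$.
> 2. For each listed $i$, let $\hat D_i$ be the average of $x_i^2$ over $\lceil d/s\alpha\rceil$ examples, treating $k$ indices at a time. Define
> $$\hat p_i=\frac{\hat D_i}\alpha+s\nu_i+\frac{N_i}Z,\qquad z_a=\frac{x_{i_a}}{\sqrt{\hat p_{i_a}}},\qquad w(v)=\sum_{a=1}^M\frac{v_ae_{i_a}}{\sqrt{\hat p_{i_a}}}.$$
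> 3. Starting at $v=0\in\mathbb R^M$, repeat the following on $T$ examples. Draw a uniform subset $I\subseteq[M]$ of size $\min\{k-1,M\}$, and independently draw $b$ with probability $v_b^2/\|v\|^2$. With $\kappa=M/|I|$, update $v\leftarrow v-\eta\tilde g$, where
> $$\tilde g=\mu v+\kappa\sum_{a\in I}z_a\Big(2v_az_a+\mathbf 1\{a\ne b\}\frac{\|v\|^2z_b}{v_b}-y\Big)e_a .$$
> 4. Return $w(\bar v)$, where $\bar v$ averages the $T$ points at which $\tilde g$ was computed.

Terms involving $b$ are taken to be zero when $v=0$. If $M=0$, the procedure returns $0$.

> **Algorithm 2: Two-round Ridge regression.**
>
> 1. Call Fit with uniform $\nu$, obtaining $\bar v$ and the features $z$.
> 2. For each $i\in[d]$, let $\hat g_i$ be the average of $x_i(\|\bar v\|^2z_b/\bar v_b-y)$ over $\lceil1/\alpha\rceil$ examples. Each example has its own $b$, drawn with probability $\bar v_b^2/\|\bar v\|^2$, and serves $k-1$ values of $i$.
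> 3. Return Fit($\nu$) for $\nu_i=\frac1{2d}+\frac{\hat g_i^2}{2\|\hat g\|^2}$. Use uniform $\nu$ if $\hat g=0$.

The final learner runs Algorithm 2 several times and selects one output by a validation step, described in the proof below.

**Theorem 3.1.** *Suppose $\|x\|_2\le1$ and $|y|\le1$, and let $\varepsilon,\delta\in(0,1)$. A one-pass LAO learner using $O(m_0\log^2(2/\delta))$ examples returns $\hat w$ with $O(k+1/\varepsilon)$ nonzero entries such that, with probability at least $1-\delta$,*
$$L(\hat w)\le\min_{\|w\|_2\le1}L(w)+\varepsilon .$$
*With $O(m_0\log^2(d/\varepsilon))$ examples, the same bound holds for $\mathbf EL(\hat w)$.*

#### 3.1.1. Analysis

Let $w^\circ$ minimize $L(w)+\frac\varepsilon2\|w\|^2$ over $\mathbb R^d$. Put
$$g^\circ=\nabla L(w^\circ)=-\varepsilon w^\circ,\qquad \rho=1+\|w^\circ\|^2.$$
Comparing $w^\circ$ with $w^\star$ and with $0$ gives
$$L(w^\circ)+\varepsilon\rho/2\le L^\star+\varepsilon,\qquad \rho\le2/\varepsilon. \tag{1}$$
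It is therefore enough to come within $\varepsilon\rho/2$ of $L(w^\circ)$. We shall use the identity
$$L(w)=L(w^\circ)+\langle g^\circ,w-w^\circ\rangle+\tfrac12\|w-w^\circ\|_\Sigma^2. \tag{2}$$
If $D_i=0$ then $w_i^\circ=g_i^\circ=\hat g_i=0$, and we read $0/0$ as $0$.

We write $X=O_P(Y)$ if for every $\delta'>0$ there are $C',A_0$, depending only on $\delta'$, such that $\Pr[X>C'Y]\le\delta'$ whenever $A\ge A_0$. Such bounds on nonnegative variables can be added and multiplied. By Markov's inequality, a nonnegative variable is $O_P(Y)$ if one of its conditional expectations is.

Consider one call of Fit, with any fixed $\nu$. By Poisson thinning, the $N_i$ are independent Poisson variables with means
$$p_i=D_i/\alpha+s\nu_i .$$
Thus $\mathbf EM\le2s$. By construction, $w(v)^\top x=v^\top z$ and $\|z\|^2\le Z$. Let $\mathbf E_x$ average over a new example only, and define
$$R(v)=\frac\mu2\|v\|^2+\frac12\sum_av_a^2\,\mathbf E_xz_a^2,\qquad \tau=\mathbf E_x\|z\|^2,\qquad \Gamma=\sum_{a\ne b}\mathbf E_xz_a^2z_b^2 .$$
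Our comparator on the list is $v^\circ_a=w^\circ_{i_a}\sqrt{\hat p_{i_a}}/p_{i_a}$. The regressor $u=w(v^\circ)$ has entries $u_i=N_iw_i^\circ/p_i$. Finally, let $J=\sum_iN_i(w_i^\circ)^2/\hat p_i$.

The first lemma describes the random list.

**Lemma 3.2.** *For every fixed $x$ in the unit ball, $\mathbf E\|z\|^2\le C$. Moreover,*
$$\mathbf E\tau\le C,\quad\mathbf E\Gamma\le C,\quad \mathbf EJ\le C\rho,\quad \mathbf ER(v^\circ)\le2\mu\rho,\quad \mathbf E\|u-w^\circ\|_\Sigma^2\le\alpha\rho,$$
$$\mathbf E\langle g^\circ,u-w^\circ\rangle^2=\sum_i(w_i^\circ g_i^\circ)^2/p_i .$$

*Proof.* Condition on the list. Put $n=\lceil d/s\alpha\rceil$, $X=n\hat D_i$, $\bar X=nD_i$ and $t=n\alpha s\nu_i\ge\frac12$. Then $p_i/\hat p_i\le(t+\bar X)/(t+X)$. This ratio is always at most $1+2\bar X$. It is at most $2$ unless $X<\bar X/2$, which has probability at most $e^{-\bar X/8}$ by Chernoff's bound. Hence
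$$\mathbf E[(p_i/\hat p_i)^2\mid\text{list}]\le C.$$

It follows that $\mathbf E[N_i/\hat p_i]\le C$, which bounds $\|z\|^2$, $\tau$ and $J$ in expectation. The expected number of pairs $a\ne b$ with $(i_a,i_b)=(i,j)$ is $p_ip_j$, also when $i=j$. By Cauchy–Schwarz, $\mathbf E\Gamma\le C\sum_{i,j}\mathbf Ex_i^2x_j^2\le C$.

Since $1+1/p_i\le2Z$, we have $\mathbf E[N_i\hat p_i]=p_i^2+(p_i^2+p_i)/Z\le3p_i^2$. Thus $\mathbf E\|v^\circ\|^2\le3\rho$. The entries of $u-w^\circ$ are independent and centered, with variances $(w_i^\circ)^2/p_i$. This gives the last identity of the lemma, and also
$$\mathbf E\|u-w^\circ\|_\Sigma^2=\sum_i\frac{(w_i^\circ)^2D_i}{p_i}=\mathbf E\sum_a(v_a^\circ)^2\mathbf E_xz_a^2 .$$
The middle sum is at most $\alpha\rho\le\mu\rho$, which proves the remaining claims. ∎

The second lemma concerns the descent. The second term of $R$ is there to absorb the fourth moments of the rescaled features.

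**Lemma 3.3.** *The output $w=w(\bar v)$ of Fit satisfies, uniformly in $\nu$,*
$$L(w)+\tfrac12R(\bar v)\le L(w^\circ)+\langle g^\circ,u-w^\circ\rangle+O_P(\mu\rho), \tag{3}$$
$$\|w-w^\circ\|_\Sigma^2+R(\bar v)=O_P(A\varepsilon\rho). \tag{4}$$

*Proof.* Condition on steps 1 and 2. The vector $\tilde g$ is an unbiased gradient of $F(v)=L(w(v))+R(v)$. Using $z_a^4\le Zz_a^2$,
$$\mathbf E[\|\tilde g\|^2\mid v]\le2\mu^2\|v\|^2+6\kappa\Big(4Z\sum_av_a^2\mathbf E_xz_a^2+\Gamma\|v\|^2+\tau\Big)\le6\kappa\tau+HR(v),$$
where $H=4\mu+48\kappa Z+12\kappa\Gamma/\mu$. We have $\kappa\le1+M/(k-1)=O_P(s/k)$. Lemma 3.2 and the choice of $\eta$ then give
$$\eta H=O_P(1/A),\qquad \eta\kappa\tau=O_P(\mu/A).$$

Let $v^\dagger$ minimize $F$, and put $\Delta(v)=F(v)-F(v^\dagger)$. Since $F-R$ is a convex quadratic, $\Delta(v)\ge R(v-v^\dagger)$. Consequently,
$$R(v)\le2R(v^\dagger)+2\Delta(v),\qquad R(v^\dagger)\le2R(v)+2\Delta(v). \tag{5}$$
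Let $\bar\Delta$ be the average of $\mathbf E\Delta(v)$ over the $T$ iterates. Expanding $\|v-\eta\tilde g-v^\dagger\|^2$, summing over the steps and using convexity yields
$$\bar\Delta\le\frac{\|v^\dagger\|^2}{2\eta T}+3\eta\kappa\tau+\eta H\big(R(v^\dagger)+\bar\Delta\big).$$
The first term is at most $R(v^\dagger)/A$. On the event $\eta H\le\frac12$ we can solve for $\bar\Delta$. By Jensen's and Markov's inequalities,
$$\Delta(\bar v)=O_P\big((R(v^\dagger)+\mu)/A\big).$$

So $\Delta(\bar v)\le(R(v^\dagger)+\mu)/8$ with probability tending to one, uniformly, as $A$ grows. By (5), this implies $\Delta(\bar v)\le\frac12R(\bar v)+\mu$. Since $F(v^\dagger)\le F(v^\circ)$, we obtain
$$L(w)+\tfrac12R(\bar v)\le L(u)+R(v^\circ)+\mu .$$
This is also true when $M=0$. Applying (2) to $u$ and using Lemma 3.2 proves (3).

For (4), note that $\langle g^\circ,u\rangle=-\varepsilon\sum_iN_i(w_i^\circ)^2/p_i\le0$, and that
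$$-\langle g^\circ,w\rangle\le\varepsilon\sqrt J\,\|\bar v\|\le\tfrac14R(\bar v)+2\varepsilon^2J/\mu .$$
Substituting (2) into (3) now gives $\frac12\|w-w^\circ\|_\Sigma^2+\frac14R(\bar v)\le2A\varepsilon J+O_P(\mu\rho)$. ∎

It remains to control the linear term in (3). This is the purpose of the second round.

**Lemma 3.4.** *The output of Algorithm 2 has loss at most $L(w^\circ)+O_P(\varepsilon\rho/\sqrt A)$.*

*Proof.* Put $\omega_i=1+(w_i^\circ)^2/(\rho D_i)$, so that $\sum_i\omega_iD_i\le2$, and let
$$\Xi=\sum_i\omega_i(\hat g_i-g_i^\circ)^2.$$
Condition on the first call, whose output is $w=w(\bar v)$. The mean of $\hat g$ is $g^\circ+\Sigma(w-w^\circ)$. By Cauchy–Schwarz, the squared bias of $\hat g_i$ is at most $D_i\|w-w^\circ\|_\Sigma^2$. Its variance is at most
$$2\alpha\big(D_i+\|\bar v\|^2\,\mathbf E_x[x_i^2\|z\|^2]\big).$$
The first claim of Lemma 3.2 gives $\sum_i\omega_i\mathbf E_x[x_i^2\|z\|^2]=O_P(1)$. By (4), $\|w-w^\circ\|_\Sigma^2=O_P(A\varepsilon\rho)$ and $\|\bar v\|^2=O_P(A^2\rho)$. Therefore
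$$\Xi=O_P(A\varepsilon\rho),\qquad \|\hat g\|^2\le2\varepsilon^2\rho+2\Xi=O_P(A\varepsilon\rho).$$

In the second call, $p_i\ge D_i/\alpha$ and $2\alpha\|\hat g\|^2p_i\ge\hat g_i^2$. Hence
$$\frac{(g_i^\circ)^2}{p_i}\le4\alpha\|\hat g\|^2+\frac{2\alpha(\hat g_i-g_i^\circ)^2}{D_i}.$$
Multiplying by $(w_i^\circ)^2$ and summing,
$$\sum_i\frac{(w_i^\circ g_i^\circ)^2}{p_i}\le\alpha\rho\,(4\|\hat g\|^2+2\Xi)=O_P(\varepsilon^2\rho^2/A).$$
By Lemma 3.2, the second call has $|\langle g^\circ,u-w^\circ\rangle|=O_P(\varepsilon\rho/\sqrt A)$. Now apply (3). ∎

*Proof (of Theorem 3.1).* Algorithm 2 reads at most $k$ attributes per example. Its expected number of examples is $O(d/k\alpha+s/k+T)$, which is $O(m_0)$ for fixed $A$. By (4) and Lemma 3.4, we can fix $A$ and then $C$ so that a run is *good* with probability at least $\frac12$. This means that it uses at most $Cm_0$ examples and that its second call satisfies
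$$M\le Cs,\qquad \|w-w^\circ\|_\Sigma^2+R(\bar v)\le C\varepsilon\rho,\qquad L(w)\le L(w^\circ)+\varepsilon\rho/4 .$$
In a good run, $\|\bar v\|^2\le2CA\rho\le4CA/\varepsilon$.

Perform $r=\lceil\log_2(2/\delta)\rceil$ runs. Abort a run when it exceeds $Cm_0$ examples, and discard it if $M>Cs$ or $\|\bar v\|^2>4CA/\varepsilon$. A good run survives with probability at least $1-\delta/2$. If no run survives, return $0$.

*Estimating the loss of a survivor.* Write $v=\bar v$. Split $[M]$ into at most $\lfloor k/2\rfloor$ groups of size at most $\ell=\lceil M/\lfloor k/2\rfloor\rceil=O(s/k)$. From each group $G$ with $v_G\ne0$, independently draw one index $a$ with probability
$$\pi_a=\tfrac12\big(v_a^2/\|v_G\|^2+1/|G|\big).$$
Let $\phi=\sum v_az_a/\pi_a-y$, the sum running over the drawn indices. Let $\phi'$ be an independent repetition on the same example. Then $X=\phi\phi'/2$ uses at most $k$ attributes and has mean $L(w)$. Since $\pi_a\ge|v_a|/(\|v_G\|\sqrt\ell)$, Cauchy–Schwarz gives the known bound
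$$|X|\le\Theta:=(1+\|v\|\sqrt{\ell Z})^2 .$$
Note that $sZ/k=(s+d)/k=O(\varepsilon m_0)$. So $\Theta=O(m_0)$ for every survivor, and $\Theta=O(\varepsilon\rho m_0)$ for a good one.

For a good run, let $\chi=((w-w^\circ)^\top x)^2+\operatorname{Var}(\phi\mid x,y)$. The variance is at most
$$\sum_av_a^2z_a^2/\pi_a\le2\min\Big\{\|v\|^2Z,\ \ell\sum_av_a^2z_a^2\Big\}.$$
Thus $\chi=O(\rho Z)$ always, and $\mathbf E\chi=O(\varepsilon\rho s/k)$. As $\mathbf E[\phi^2\mid x,y]\le4\rho+2\chi$, we get
$$\mathbf EX^2=O(\rho^2+\rho^2\varepsilon sZ/k)=O(\varepsilon^2\rho^2m_0).$$

*Selection.* We use the empirical Bernstein bound (Maurer and Pontil, 2009, Theorems 4 and 10). From $\Theta$ and $n\ge2$ independent copies of $X$, it computes a number $U$ such that, with probability at least $1-\delta'$,
$$0\le U-\mathbf EX\le C\Big(\sqrt{\mathbf EX^2\log(2/\delta')/n}+\Theta\log(2/\delta')/n\Big).$$
Take $\delta'=\delta/2r$ and $n$ a large constant multiple of $m_0\log(2/\delta')$. For a good run the right side is then at most $\varepsilon\rho/4$. Return the survivor with the smallest $U$. With probability at least $1-\delta$, its loss is at most $L(w^\circ)+\varepsilon\rho/2$, and (1) proves the first claim.

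The loss of the output is always $O(m_0)$. Running with accuracy $\varepsilon/2$ and $\delta=c\varepsilon/m_0$ therefore gives the bound in expectation. ∎

### 3.2. Lasso regression

Here we use mirror descent, and read an attribute more often when its current weight is large. Let $W$ be the unit $\ell_1$ ball and $K=k-1$. Define
$$b(t)=|t|+\frac1d,\qquad r(t)=\frac{Kb(t)}{Kb(t)+2},\qquad \Lambda=\frac{2d}K+\log(d+1).$$
The regularizer is $\Psi(w)=\sum_i\psi(w_i)$, where $\psi(0)=\psi'(0)=0$ and
$$\psi''=\frac1{br}=\frac1b+\frac2{Kb^2}.$$
Its Bregman divergence is denoted by $D_\Psi$.

For $w\in W$ we have $\sum_ib(w_i)\le2$, and so $\sum_ir(w_i)\le K$. We can therefore draw a set of at most $K$ indices that contains each $i$ with probability $r(w_i)$. To do so, lay intervals of these lengths end to end and keep those that meet a uniformly shifted copy of $\mathbb Z$.

> **Algorithm 3: Lasso regression.** Start at $w^1=0$. For $t=1,\dots,m$, on a new example $(x,y)$:
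>
> 1. Draw a set $I_t$ as above, for $w=w^t$.
> 2. Independently draw $j$ with probability $|w^t_j|/\|w^t\|_1$. Put $\phi=\|w^t\|_1\operatorname{sign}(w_j^t)x_j-y$, or $\phi=-y$ if $w^t=0$.
> 3. Put $\tilde g^t_i=\phi\,x_i\mathbf 1\{i\in I_t\}/r(w_i^t)$.
> 4. Let $w^{t+1}$ minimize $\eta\langle\tilde g^t,w\rangle+D_\Psi(w,w^t)$ over $W$.
>
> Return $\bar w=\frac1m\sum_{t=1}^mw^t$.

**Theorem 3.5.** *Suppose $\|x\|_\infty\le1$ and $|y|\le1$. With $\eta=\sqrt{\Lambda/16m}$, Algorithm 3 returns $\bar w\in W$ with*
$$\mathbf EL(\bar w)\le L^\star+8\sqrt{\frac{2d/(k-1)+\log(d+1)}m}.$$
*With probability at least $1-\delta$, its excess risk is $O\big(\sqrt{((d/k)\log(2/\delta)+\log d)/m}\big)$.*

This is already optimal for $k\le d/\log d$. For larger budgets the logarithm can be reduced further.

**Theorem 3.6.** *Under the same assumptions, for $\varepsilon\in(0,1)$, an LAO learner that revisits examples returns $\bar w\in W$ with $\mathbf EL(\bar w)\le L^\star+\varepsilon$ from $O((d/k+\log(2+d\varepsilon))/\varepsilon^2)$ examples.*

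#### 3.2.1. Analysis

Both theorems rest on the following regret bound.

**Lemma 3.7.** *If $\eta\le1/16$, then*
$$\sum_t\langle\tilde g^t,w^t-w^\star\rangle\le\frac\Lambda\eta+8\eta\sum_tS_t,\qquad\text{where } S_t=\sum_{i\in I_t}\frac{b(w_i^t)}{r(w_i^t)} .$$
*Moreover, $\mathbf ES_t\le2$ and $S_t\le4$.*

*Proof.* The optimality condition for $w^{t+1}$ gives
$$\eta\langle\tilde g^t,w^t-w^\star\rangle\le D_\Psi(w^\star,w^t)-D_\Psi(w^\star,w^{t+1})+\big[\eta\langle\tilde g^t,w^t-w^{t+1}\rangle-D_\Psi(w^{t+1},w^t)\big].$$
Integrating $\psi''$ shows that $|\psi'|\le\Lambda$ on $[-1,1]$. Hence the first two terms telescope to at most $\Psi(w^\star)\le\Lambda$.

The bracket is a sum over coordinates. Fix $i$, and write $b=b(w_i^t)$, $r=r(w_i^t)$ and $\xi=\eta\tilde g_i^t$. Then $|\xi|\le2\eta/r\le1/8r$. The contribution of coordinate $i$ is a concave function of its displacement $h$, and it vanishes at $h=0$.

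For $|h|\le b$ we have $\psi''(w_i^t+h)\ge1/(4br)$, so the contribution is at most $|\xi h|-h^2/(8br)$. It is thus nonpositive at $|h|=b$, and by concavity also beyond. Its maximum is therefore at most
$$2br\xi^2\le8\eta^2(b/r)\mathbf 1\{i\in I_t\}.$$
Finally, $\mathbf E[S_t\mid w^t]=\sum_ib(w_i^t)\le2$, and $S_t=\sum_{i\in I_t}(b(w_i^t)+2/K)\le4$. ∎

*Proof (of Theorem 3.5).* Losses on $W$ are at most $2$, so we may assume $m\ge16\Lambda$, which means $\eta\le1/16$. The conditional mean of $\tilde g^t$ is $\nabla L(w^t)$. By convexity and Lemma 3.7, the expected excess risk is at most $\Lambda/\eta m+16\eta=8\sqrt{\Lambda/m}$.

For the second claim, use $S_t\le4$ instead. Since $1/r\le1+2d/K$ and $\|w^t-w^\star\|_1\le2$, the martingale differences $\langle\nabla L(w^t)-\tilde g^t,w^t-w^\star\rangle$ have magnitude and conditional variance $O(d/k)$. By Bernstein's inequality for martingales, their average is $O(\sqrt q+q)$ with probability at least $1-\delta$, where $q=d\log(2/\delta)/km$. This suffices if $q\le1$, and the claim is trivial otherwise. ∎

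*Proof (of Theorem 3.6).* Let $\hat L$ be the empirical loss on the complete, partly unobserved sample. Put
$$\mathcal E(w)=L(w)-L(w^\star),\qquad \hat{\mathcal E}(w)=\hat L(w)-\hat L(w^\star).$$
List every example $\lfloor k/2\rfloor$ times and shuffle the list. Run Algorithm 3 with budget $2$ on the first $T=\lfloor m\lfloor k/2\rfloor/2\rfloor$ entries. This reads at most $k$ attributes of each example. Here $\Lambda\le3d$, and our sample size ensures $T\ge16\Lambda$.

*Optimization error.* Condition on the sample. Let $L_t$ be the average loss of the entries not used before step $t$. The conditional mean of $\tilde g^t$ is $\nabla L_t(w^t)$, so Lemma 3.7 gives
$$\mathbf E\sum_t\big(L_t(w^t)-L_t(w^\star)\big)\le8\sqrt{3dT}.$$
The unused entries form a uniform subset of the list, of size at least $T$. Apply Hoeffding's inequality for sampling without replacement to each entry of the second-moment matrix of $(x,y)$. This gives $\mathbf E\sup_W|L_t-\hat L|=O(\sqrt{\log d/T})$. Consequently, $\mathbf E\hat{\mathcal E}(\bar w)\le C\sqrt{d/km}$.

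*Generalization error.* We use Maurey's sampling argument, as in Lecué (2013). Let $\mathcal N$ be the set of averages of $n$ vertices of $W$, with repetition. Then $\log|\mathcal N|\le n\log(e+2ed/n)$.

Every $w\in W$ is the mean of a random $w'\in\mathcal N$ formed from $n$ independent vertices. It satisfies $\mathbf E_{w'}\mathcal E(w')\ge\mathcal E(w)$ and $\mathbf E_{w'}\hat{\mathcal E}(w')\le\hat{\mathcal E}(w)+1/2n$. Hence
$$\sup_W(\mathcal E-2\hat{\mathcal E})\le\max_{\mathcal N}(\mathcal E-2\hat{\mathcal E})+1/n .$$

For fixed $w\in W$, let $f$ be the loss of $w$ minus that of $w^\star$ on one example. Then $|f|\le2$, and the optimality of $w^\star$ gives $\mathbf Ef^2\le4\|w-w^\star\|_\Sigma^2\le8\mathcal E(w)$. So $\mathbf Ee^{-f/16}\le1-\mathcal E(w)/32$, which implies
$$\mathbf E\exp\big(\tfrac m{32}(\mathcal E(w)-2\hat{\mathcal E}(w))\big)\le1.$$
The expected maximum over $\mathcal N$ is thus at most $32\log|\mathcal N|/m$. Altogether,
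$$\mathbf E\,\mathcal E(\bar w)\le C\sqrt{\frac d{km}}+\frac1n+\frac{32n\log(e+2ed/n)}m .$$
Taking $n=\lceil4/\varepsilon\rceil$ completes the proof. ∎

## 4. Lower bounds

Throughout this section $y=1$. We consider a learner that attains excess risk $\varepsilon$ with probability $0.99$ from $m$ examples.

### 4.1. High dimension

The first lemma measures the cost of finding one useful attribute, in the spirit of Cesa-Bianchi et al. (2010).

**Lemma 4.1.** *If $\varepsilon\le1/4$, then $m_2=\Omega(d/k\varepsilon)$.*

*Proof.* Draw $j\in[d]$ and $\sigma\in\{\pm1\}$ uniformly. Let $x=\sigma e_j$ with probability $4\varepsilon$, and $x=0$ otherwise. The excess risk is $2\varepsilon(\hat w_j-\sigma)^2$, so success requires $\operatorname{sign}\hat w_j=\sigma$.

Compare the true run with the run in which every answer is $0$. The latter is independent of $(j,\sigma)$ and reads coordinate $j$ at most $km/d$ times on average. The two runs differ with probability at most $4\varepsilon km/d$. Therefore $0.99\le\frac12+4\varepsilon km/d$. ∎

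**Lemma 4.2.** *If $1/d\le\varepsilon\le1/200$, then*
$$m_2=\Omega\Big(\frac1{k\varepsilon^3}+\frac1{\varepsilon^2}\Big),\qquad m_1=\Omega\Big(\frac d{k\varepsilon^2}+\frac{\log(2+d\varepsilon)}{\varepsilon^2}\Big).$$

*Proof.* Let $n=\lfloor1/100\varepsilon\rfloor$ and $\beta=1/n$. Use $n$ blocks of $b$ coordinates, where $nb\le d$. All other attributes are zero and are ignored. In each block choose one of the $2b$ signed basis vectors uniformly, and let $\theta$ be the sum of these choices. Given $\theta$, the attributes are independent signs with means $\beta\theta_i$.

Here $\Sigma\succeq\frac34I$. The unconstrained minimizer of $L$ is $\gamma\theta$, where $\gamma=\beta/(1+(n-1)\beta^2)\in[\frac45\beta,\beta]$. It lies in the unit $\ell_1$ ball.

Decode each block of $\hat w/\gamma$ to the nearest signed basis vector. A wrong block contributes at least $\gamma^2/2$ to $\|\hat w-\gamma\theta\|^2$. So $n/8$ wrong blocks force an excess risk of at least $3/(200n)>\varepsilon$. The expected fraction of correct blocks must therefore exceed $3/4$. We bound this fraction in two ways.

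First, at most $n/8$ blocks receive more than $Q=8km/n$ reads. Fix a block and the choices in all other blocks, and stop the learner if it tries to exceed $Q$ reads in this block. Compare each of the $2b$ choices with the null distribution, in which the block has no bias. By the chain rule, the KL divergence from the null is at most $\beta^2$ times the expected number of reads of the biased coordinate under the null. Its average over the choices is at most $\beta^2Q/b$. Pinsker's inequality gives
$$\frac34\le\frac18+\frac1{2b}+\sqrt{\frac{\beta^2Q}{2b}},$$
and hence $km\ge n^3b/256$.

Second, even the complete sample has mutual information at most $m\beta^2$ with the choice in one block. For $b\ge2$, Fano's inequality gives $\frac34\le(m\beta^2+\log2)/\log 2b$. For $b=1$, Pinsker's inequality gives $\frac34\le\frac12+\sqrt{m\beta^2/2}$. In both cases $m=\Omega(n^2\log2b)$.

For Lasso, take $b=\lfloor d/n\rfloor$. For Ridge, take $b=1$ and divide $x$ by $\sqrt n$. The minimizer becomes $\sqrt n\gamma\theta$, whose Euclidean norm is at most $1$. ∎

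### 4.2. High accuracy

For $\varepsilon<1/d$, we hide the signal in many directions of small variance, none of which can be isolated by reading $k$ attributes.

Let $n=\lfloor d/2\rfloor$. By Kashin's theorem (1977), there is $V\in\mathbb R^{d\times n}$ with orthonormal columns such that $\|Va\|_1\ge2c_0\sqrt d\,\|a\|$ for all $a$, where $c_0>0$ is absolute. Call $S\subseteq[d]$ *large* if it omits at most $c_0^2d$ indices. The rows of $V$ indexed by a large $S$ satisfy $\|V_Sa\|_1\ge c_0\sqrt d\,\|a\|$. By duality,
$$\text{every }a\in\mathbb R^n\text{ equals }V_S^\top\zeta\text{ for some }\zeta\text{ with }\|\zeta\|_\infty\le\|a\|/(c_0\sqrt d). \tag{6}$$

Let $\xi$ have independent entries with density $h(t)=\cos^2(\pi t/2)$ on $(-1,1)$. Let $q_S$ be the density of $V_S^\top\xi_S$. It is even, log-concave and continuously differentiable. Let $P_{S,a}$ be the law of $\xi_S$ given $V_S^\top\xi_S=a$.

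**Lemma 4.3.** *There is an absolute $C_1\ge1$ such that, for large $S$ and $\|a\|\le c_0\sqrt d/8$, both $\nabla\log q_S(a)$ and the mean of $P_{S,a}$ have norm at most $C_1\|a\|$.*

*Proof.* Put $f=-\log h$ and $U(\xi)=\sum_{i\in S}f(\xi_i)$. The function $f''(t)=\frac{\pi^2}2\sec^2(\pi t/2)$ is at least $1$ and increases with $|t|$, and $\int f''h=\pi^2$.

Let $\xi\sim P_{S,0}$, which is supported on a subspace of dimension $N=|S|-n$. Symmetry gives $\mathbf E\nabla U(\xi)=0$, and integration by parts gives $\mathbf E\langle\xi,\nabla U(\xi)\rangle=N$. Each $\xi_i$ either vanishes identically or has density $h$ times an even log-concave function. Such a function is nonincreasing in $|t|$, so Chebyshev's association inequality gives $\mathbf Ef''(\xi_i)\le\pi^2$.

Now let $\|a\|\le c_0\sqrt d/4$. Put $t=2\|a\|/(c_0\sqrt d)\le\frac12$, and take $\zeta$ from (6), so that $\|\zeta\|_\infty\le t/2$. Let $Q$ be the law of $\xi'=(1-t)\xi+\zeta$. Between $\xi_i$ and $\xi_i'$ we have $f''\le f''(\xi_i)+f''(1/2)$. Taylor's theorem therefore gives $\mathbf E[U(\xi')-U(\xi)]\le-tN+Cdt^2$. By a change of variables,
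$$\mathrm{KL}(Q\|P_{S,a})=\log\frac{q_S(a)}{q_S(0)}-N\log(1-t)+\mathbf E[U(\xi')-U(\xi)]\le\log\frac{q_S(a)}{q_S(0)}+C\|a\|^2 .$$

Since $q_S(a)\le q_S(0)$, both this divergence and the convex function $G(a)=\log(q_S(0)/q_S(a))$ lie in $[0,C\|a\|^2]$. For $\|a\|\le c_0\sqrt d/8$, convexity gives
$$\|a\|\,\|\nabla G(a)\|\le\max_{\|a'\|\le2\|a\|}G(a')\le4C\|a\|^2 .$$
At $a=0$ the gradient vanishes by symmetry.

For the mean, we use Talagrand's transport inequality (see Otto and Villani, 2000; Bobkov and Ledoux, 2000): if $P$ has density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq I$, then $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$. The mean of $P_{S,a}$ is thus within $C\|a\|$ of the mean $\zeta$ of $Q$, and $\|\zeta\|\le\|a\|/c_0$. ∎

**Lemma 4.4.** *There is $c_1>0$ such that, if $k\le c_1d$ and $\varepsilon\le c_1/d$, then $m_1$ and $m_2$ are both $\Omega(d/k\varepsilon^2)$.*

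*Proof.* Put $\beta=C_2\varepsilon$ for a large constant $C_2$, and $\lambda=2C_1\beta d$. For small enough $c_1$ we have $\lambda\le1$, $d\ge5$ and $1+\sqrt k\le c_0\sqrt d/8$. Given $\theta\in[-\beta,\beta]^n$, which has $\|\theta\|\le1$, let
$$x=\xi+\sqrt\lambda\,\sigma,$$
where $\xi\sim P_{[d],\theta}$ and $\sigma$ is an independent uniform sign vector.

*Reduction to estimating $\theta$.* Let $\bar x$ and $\Sigma_0$ be the mean and covariance of $x$. Then $V^\top\bar x=\theta$, $\Sigma_0\succeq\lambda I$ and $\Sigma_0V=\lambda V$. Lemma 4.3 gives $\|\bar x\|\le\lambda/(2\sqrt d)$. The unconstrained minimizer of $L$ is
$$w_\theta=\frac{\Sigma_0^{-1}\bar x}{1+\gamma},\qquad\text{where }\gamma=\bar x^\top\Sigma_0^{-1}\bar x\le\frac1{4d}.$$
Thus $\|w_\theta\|\le1/(2\sqrt d)$. It follows that $x/2$ is a Lasso instance and $x/(2\sqrt d)$ is a Ridge instance, each with its unconstrained minimizer in the unit ball. In both cases we undo the scaling.

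On success, $\frac\lambda2\|\hat w-w_\theta\|^2\le\varepsilon$. Since $\lambda V^\top w_\theta=\theta/(1+\gamma)$, for large $C_2$ this implies
$$\|\lambda V^\top\hat w-\theta\|\le\sqrt{2\lambda\varepsilon}+\gamma\beta\sqrt n\le\beta\sqrt n/10 .$$
Projecting $\lambda V^\top\hat w$ onto $[-\beta,\beta]^n$ gives an estimator with
$$\mathbf E\|\hat\theta-\theta\|^2\le(0.01+4\cdot0.01)\,n\beta^2=n\beta^2/20. \tag{7}$$

*Information bound.* Reveal the vectors $\sigma$, and condition on them and on the learner's random bits. Let $T_t$ be the set read in example $t$, and $S_t$ its complement, which is large. Up to a factor free of $\theta$, the likelihood of the answers at any stage is
$$\prod_{t=1}^m\frac{q_{S_t}(\theta-V_{T_t}^\top\xi^t_{T_t})}{q_{[d]}(\theta)} .$$
Let $Y_t$ be the gradient in $\theta$ of the logarithm of the $t$-th factor, at the end of the run. All arguments have norm at most $1+\sqrt k$, so Lemma 4.3 gives $\|Y_t\|\le C\sqrt k$.

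Also, $Y_t$ is the sum of the conditional scores of the reads made in example $t$. These scores are martingale differences, and each read belongs to one example only. Hence $\mathbf E\langle Y_t,Y_{t'}\rangle=0$ for $t\ne t'$. The Fisher information of the run therefore has trace at most $\mathcal I=Ckm$.

Give the entries of $\theta$ independent priors with density $h(\cdot/\beta)/\beta$, whose Fisher information is $\pi^2/\beta^2$. The van Trees inequality (Gill and Levit, 1995) states that
$$\mathbf E\|\hat\theta-\theta\|^2\ge\frac{n^2}{\mathcal I+\pi^2n/\beta^2}.$$
With (7), this forces $Ckm\ge10n/\beta^2$. ∎

*Proof (of Theorem 2.1).* For $\varepsilon\ge1/d$, combine Lemmas 4.1 and 4.2. For $\varepsilon<1/d$, both claimed bounds are of order $d/k\varepsilon^2$, and $2\le k\le cd$ ensures $d\ge200$. Lemma 4.4 covers $\varepsilon\le c_1/d$. The remaining range follows by monotonicity from Lemma 4.2 at accuracy $1/d$. ∎

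## 5. Conclusions and Open Questions

In Ridge regression with limited observation, the dimension need only be paid for at rate $1/\varepsilon$, provided the regressor may leave the norm ball. In Lasso regression the term $d/k\varepsilon^2$ is unavoidable even with this freedom, but it adds to the full-information cost instead of multiplying it. These results close the Lasso gap left by Hazan and Koren and give high-probability guarantees for both problems. We have not addressed their support-vector bound.

Our lower bounds leave out the case where $\varepsilon<1/d$ and $k>cd$. The formulas must change somewhere in this range, since $O(d/\varepsilon)$ examples suffice for Lasso when $k=d$ (Lecué, 2013). We also do not know the optimal dependence on $\delta$, or whether the logarithmic factor in the expected Ridge risk bound can be removed.
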